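# What Does Pairwise Deletion Estimate? Exact High-Dimensional Bias and Risk in the Positive-Definite Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting bias and quadratic loss of available-case regression (AC, or pairwise deletion) when the number of predictors $p$ is proportional to the sample size $n$. Values are missing completely at random, in any pattern that observes each pair of variables in a positive fraction of the rows. The data have known mean, a well-conditioned covariance matrix and concentrated quadratic forms, as normal data do. The formula applies whenever the AC covariance matrix, plus an optional ridge, is positive definite with a margin. In contrast with fixed-dimensional theory, AC has a first-order bias that complete-case analysis (CC) does not have. For every monotone pattern with a fully observed response, AC loses its positive-definite margin no later than CC. Until then it is asymptotically no better than CC for the least observed predictors. For two blocks of uncorrelated predictors, its loss diverges while that of CC stays bounded. On the positive side, for uncorrelated predictors, $(4+\epsilon)p$ joint observations per pair give positive definiteness with probability tending to one under every such pattern. The constant 4 is sharp.

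*Keywords:* asymptotic bias; available-case analysis; complete-case analysis; proportional asymptotics; random matrices.

## 1. INTRODUCTION

There are two standard ways to fit a regression by deletion. Complete-case analysis (CC) drops every row with a missing entry. Available-case analysis (AC) estimates each covariance from the rows in which both variables are recorded, and then solves the normal equations.

Glasser (1964), Haitovsky (1968) and Kim and Curry (1977) reached conflicting verdicts on the two methods. Xu, Chen and Li (2020) explained the conflict using the fixed-dimensional limit law of van Praag et al. (1985). In that theory both estimators are consistent, and the ordering of their variances depends on the pattern, the covariance matrix and the coefficients. The explicit comparisons of Xu et al. concern one coefficient under two patterns. They ask about general patterns, several coefficients and modified AC estimators. They also ask for a formal version of the idea, drawn from Tarpey et al. (2014), that AC damages the ratio structure of least squares.

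The applications that have renewed interest in AC, such as multi-modality studies (Yu et al. 2020), involve many predictors. We therefore take up these questions when $p$ is proportional to $n$. We assume a known mean, a well-conditioned covariance matrix, concentration of quadratic forms, and a positive fraction of joint observations for each pair of variables. The pattern needs no further structure, and there may be no complete cases.

Theorem 3.1 identifies the vector that AC estimates and gives its limiting quadratic loss, throughout the range in which the matrix being inverted is positive definite with a margin. We then prove four results.

1. For uncorrelated predictors, slightly more than $4p$ joint observations per pair put every pattern in this range. No smaller constant does.
2. For uncorrelated predictors, a fully observed response and $p/n$ below a constant, AC inflates the coefficients by an amount that can be read from the pairwise counts.
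3. For monotone patterns with a fully observed response, AC breaks down no later than CC. Before it breaks down, it is asymptotically no better for the least observed predictors, whatever the covariance matrix and coefficients.
4. For two blocks of uncorrelated predictors, the threshold, the bias and the loss on the fully observed block have closed forms. AC can be arbitrarily worse than CC at parameter values where fixed-dimensional theory prefers AC.

The closest earlier work is by Jurczak and Rohde (2017). They found the limiting spectral distribution of the AC matrix for a diagonal covariance matrix and independently missing entries. They also found its extreme eigenvalues when variances and observation rates are equal. For regression with missing covariates, Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026) give error bounds or minimax rates up to constants. Such bounds cannot rank two estimators with the same rate. Exact limits are known for complete data (Dobriban and Wager 2018; Hastie et al. 2022) and for designs with a pattern of zeros (Huang et al. 2026). There, each row contributes a positive semidefinite matrix of rank one. In AC, a row contributes a matrix that can be indefinite and of unbounded rank.

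Our criterion for positive definiteness is a variational formula in the style of Lehner (1999). Parmaksiz and van Handel (2025) and Montanari and Saeed (2026) give related formulas for Wishart-type models. The proof adds one row at a time, following Batson et al. (2012) and Srivastava and Vershynin (2013). Our eigenvalue floor is a matrix version of the regularity shifts of Chafaï and Tikhomirov (2018). Following a path on which a resolvent is nearly a martingale is an idea used, for example, by von Soosten and Warzel (2019).

Section 2 gives the setting and known results. Section 3 states the new results, Section 4 evaluates them in an example, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. BACKGROUND

### 2.1 Estimators and Assumptions

Let $Z=(X^T,Y)^T\in\mathbb R^{p+1}$ have mean zero and covariance matrix $\Sigma$. For a symmetric matrix $N$ of order $p+1$, write $N_x$ for its leading $p\times p$ block and $N_{xy}$ for the first $p$ entries of its last column. When dimensions require it, a matrix or vector of order $p$ is padded with zeros. We write $\circ$ for the entrywise product, $J$ for the matrix of ones, and $\|\cdot\|$ for the Euclidean or operator norm. Put
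$$\beta=\Sigma_x^{-1}\Sigma_{xy},\qquad \sigma^2=\mathrm E(Y-X^T\beta)^2 .$$

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $R_{ji}=1$ if variable $j$ is observed in row $i$, and $R_{ji}=0$ otherwise. The pattern is treated as fixed, which covers missingness completely at random by conditioning. Let $n_{jk}=\sum_iR_{ji}R_{ki}$ and $n_j=n_{jj}$, and let $m$ be the number of complete rows. Define
$$(W_i)_{jk}=\frac{R_{ji}R_{ki}}{n_{jk}},\qquad S=\sum_{i=1}^nW_i\circ Z_iZ_i^T,\qquad \hat\beta_\lambda=(S_x+\lambda I)^{-1}S_{xy}.$$
Note that $\sum_iW_i=J$. The AC estimator is $\hat\beta_{AC}=\hat\beta_0$, and a fixed $\lambda>0$ gives its ridge version. The estimator $\hat\beta_{CC}$ is least squares on the complete rows.

We consider sequences of problems with $n\to\infty$. The following conditions are assumed throughout, with $\delta\in(0,1)$ and $C_k$ independent of $n$.

**Condition 1.** $p\le n/\delta$, and $n_{jk}\ge\delta n$ for all $j,k\le p+1$.

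**Condition 2.** $\delta I\preceq\Sigma\preceq\delta^{-1}I$.

**Condition 3.** For every $k\ge2$ and every matrix $A$,
$$\{\mathrm E|Z^TAZ-\operatorname{tr}(A\Sigma)|^k\}^{1/k}\le C_k\|A\|_F .$$

Condition 3 holds for normal data. It also holds for $Z=\Sigma^{1/2}\xi$ when $\xi$ has independent standardized entries with uniformly bounded moments of each order (Bai and Silverstein 2010, Lemma B.26).

For a deterministic $p\times p$ matrix $Q\succeq0$ of bounded norm, let
$$\operatorname{Loss}_Q(\hat\beta)=(\hat\beta-\beta)^TQ(\hat\beta-\beta).$$
The choice $Q=\Sigma_x$ gives excess prediction error, and a coordinate projection gives the error in a group of coefficients. By risk we mean the deterministic approximation, in probability, to this loss.

### 2.2 Existing Results

Two fixed-dimensional results of Xu et al. (2020), for elliptical data with $Y$ always observed, serve as benchmarks.

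- In their pattern (a), $X_2,\dots,X_p$ are observed on a common subset of the rows that contain $X_1$. For independent standardized predictors, AC estimates $\beta_1$ better than CC exactly when $\sum_{j\ge2}\beta_j^2<\sigma^2$.
- In their pattern (b), the inclusion is reversed. Then CC is always at least as good for $\beta_1$.

We also use the following high-dimensional result.

**Proposition 2.1** (Jurczak and Rohde 2017, Theorem 3.3). Let $X\sim N(0,I)$, and let each entry be observed independently with probability $\rho$. If $p/n\to y\in(0,1)$, then $\lambda_{\min}(S_x)\to\{(1-\sqrt y)^2-(1-\rho)\}/\rho$ in probability.

## 3. COMPARISON BETWEEN AC AND CC

### 3.1 Bias and Risk under a General Missing Pattern

For a positive definite $p\times p$ matrix $P$, put $B(P)=\Sigma_x\circ P^{-1}$. Call $P$ *admissible* if $B(P)^{-1}+(W_i)_x\succ0$ for every $i$. For admissible $P$, define
$$H_i(P)=\{B(P)^{-1}+(W_i)_x\}^{-1},\qquad K_i(P)=W_i-W_iH_i(P)W_i,\qquad F(P)=\Sigma\circ\sum_{i=1}^nK_i(P),$$
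and let
$$\Lambda=\sup_{P\text{ admissible}}\lambda_{\min}\{F_x(P)-P\}.$$
Appendix A shows that this is a concave maximization. It also shows that, if $\Lambda+\lambda>0$, the equation
$$P=F_x(P)+\lambda I\tag{1}$$
has a largest admissible solution, obtained by iterating (1) from $\Sigma_x+\lambda I$. At that solution, put
$$G=P^{-1},\qquad \bar\beta=G\,F_{xy}(P),\qquad \bar b=(-\bar\beta^T,1)^T,$$
and define a linear map on symmetric matrices by
$$\mathcal L(E)=\Sigma\circ\sum_{i=1}^nK_i\{\Sigma_x\circ(GE_xG)\}K_i .$$

**Theorem 3.1** (proof in Appendices A–D). Assume Conditions 1–3.

(i) Suppose $\Lambda+\lambda\ge\epsilon$ for a fixed $\epsilon>0$. For every deterministic $u$ of bounded norm,
$$u^T\hat\beta_\lambda=u^T\bar\beta+o_P(1).$$
Moreover, the series below converges and
$$\operatorname{Loss}_Q(\hat\beta_\lambda)=(\bar\beta-\beta)^TQ(\bar\beta-\beta)+\sum_{k\ge1}\bar b^T\mathcal L^k(Q)\,\bar b+o_P(1).\tag{2}$$

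(ii) $\lambda_{\min}(S_x)=\Lambda+o_P(1)$.

Part (ii) shows that (i) covers the whole range in which $S_x+\lambda I$ is positive definite with a margin. It also makes the hypothesis of (i) checkable from the data.

The theorem includes CC, which is AC after the incomplete rows have been erased. Suppose $m\ge\delta n$ and $\limsup p/m<1$. A complete row then has $K_i(P)=J/\{m+\operatorname{tr}(\Sigma_xP^{-1})\}$. Testing $P=(\sqrt{p/m}-p/m)\Sigma_x$ gives $\Lambda\ge\delta(1-\sqrt{p/m})^2$. For $\lambda=0$ we find
$$F(P)=(1-p/m)\Sigma,\qquad \bar\beta=\beta,\qquad \mathcal L(E)=m^{-1}\operatorname{tr}(E_x\Sigma_x^{-1})\,\Sigma .$$
Hence (2) gives the familiar formula
$$\operatorname{Loss}_Q(\hat\beta_{CC})=\frac{\sigma^2\operatorname{tr}(Q\Sigma_x^{-1})}{m-p}+o_P(1).\tag{3}$$

**Remark.** This makes the ratio explanation precise in proportional dimension. Inverting a noisy covariance matrix acts like multiplying the true covariances, entry by entry, by $\sum_iK_i$. For CC all the multipliers equal $1-p/m$, and they cancel between $S_x^{-1}$ and $S_{xy}$. For AC they vary with the pair of variables, and what fails to cancel is the bias.

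In practice, and in Xu et al. (2020), each pair is centered at its own means. Let $S^c$ and $\hat\beta^c_\lambda$ be the resulting matrix and estimator. They do not require the mean to be known.

**Proposition 3.2** (proof in Appendix E). Suppose also that $Z$ and $-Z$ have the same distribution. Then $\lambda_{\min}(S^c_x)\le\Lambda+o_P(1)$. If $\Lambda+\lambda\ge\epsilon$, then
$$\|\hat\beta^c_\lambda-\hat\beta_\lambda\|\;\mathbf 1\{\lambda_{\min}(S_x^c)+\lambda\ge\epsilon/2\}=o_P(1).$$

### 3.2 Two Consequences for All Patterns

The first consequence needs only the smallest pairwise count $n_*=\min_{j,k\le p}n_{jk}$.

**Proposition 3.3** (proof in Appendix F). Let $\Sigma_x$ be a correlation matrix, and let $n_*\ge4p$. Then
$$\Lambda\ge\lambda_{\min}(\Sigma_x)-2\sqrt{\lambda_{\max}(\Sigma_x)\,p/n_*}.$$
In particular, if $\Sigma_x=I$ and $n_*\ge(4+\epsilon)p$, then $S_x\succ0$ with probability tending to one, and Theorem 3.1(i) applies to $\hat\beta_{AC}$. This statement is false if 4 is replaced by a smaller constant.

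The second consequence shows that bias is typical.

**Proposition 3.4** (proof in Appendix F). Let $\Sigma_x=I$, and let $Y$ be fully observed. There is $c_0>0$, depending only on $\delta$, such that for $p\le c_0n$ Theorem 3.1(i) applies with $\lambda=0$, and
$$\bar\beta_j=\alpha_j\beta_j,\qquad \frac{\theta_j}{2}\le\alpha_j-1\le2\theta_j,\qquad \theta_j=\sum_{k=1}^p\Big(\frac1{n_{jk}}-\frac1{n_k}\Big)\ge0 .$$
Thus the AC estimate of $\beta_j$ is consistent if and only if $\theta_j\beta_j\to0$.

### 3.3 Comparison under Special Missing Patterns

#### 3.3.1 Monotone Patterns

Suppose that $Y$ is fully observed and that $X_j$ is observed only in rows where $X_{j-1}$ is observed. Then $n_1\ge\dots\ge n_p=m$. The number of distinct counts may grow with $p$. Let $\mathcal J=\{j\le p:n_j=m\}$ index the least observed predictors.

**Proposition 3.5** (proof in Appendix G). In such a pattern, suppose $\Lambda\ge\epsilon>0$. Then $\limsup p/m<1$, so (3) holds. For every bounded $Q\succeq0$ supported on $\mathcal J\times\mathcal J$,
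$$\operatorname{Loss}_Q(\hat\beta_{AC})\ge\operatorname{Loss}_Q(\hat\beta_{CC})-o_P(1).$$

The extra rows of a monotone pattern therefore never extend the range of dimensions in which the covariance estimate is positive definite with a margin.

#### 3.3.2 Two Blocks

Let $\Sigma_x=I$. Suppose $Y$ and a first block of $p_1$ predictors are observed in all rows, and a second block of $p_2\ge1$ predictors is observed in $m$ rows. Write $\beta_{(1)}$ and $\beta_{(2)}$ for their coefficients. Estimating these two vectors gives block versions of patterns (a) and (b), respectively. Assume
$$p_1/m\to c_1>0,\qquad p_2/m\to c_2\ge0,\qquad m/n\to q\in(0,1),$$
and put $r=1-q$ and $c=c_1+c_2$.

**Proposition 3.6** (proof in Appendix H). If $c+2\sqrt{rc_1c_2}>1$, then $\Lambda\le0$ for large $n$. If $c+2\sqrt{rc_1c_2}<1$, then $\liminf\Lambda>0$. In the latter case define
$$\omega=\sqrt{(1-c)^2-4rc_1c_2},\qquad t=\frac{2c_1}{1-c+\omega},\qquad \alpha=1+rt,\qquad v=\frac{qc_1/\alpha+rc_2t}{\omega}.$$
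Then $\bar\beta_{(1)}=\beta_{(1)}$ and $\bar\beta_{(2)}=\{\alpha+o(1)\}\beta_{(2)}$. Moreover,
$$\|\hat\beta_{AC,(1)}-\beta_{(1)}\|^2=\sigma^2v+\|\beta_{(2)}\|^2\Big\{v+\frac{(1-c_2)\,t\,(\alpha-2q)}{(1+t)\,\omega}\Big\}+o_P(1).\tag{4}$$
The expression in braces is nonnegative. The corresponding CC loss is $\sigma^2c_1/(1-c)+o_P(1)$. If $c_2\ge1/2$, then $v>c_1/(1-c)$, so CC is strictly better for every $\beta$.

Three conclusions differ from fixed-dimensional theory.

First, a single incomplete predictor is enough to make AC inconsistent. With $p_2=1$, its coefficient is multiplied asymptotically by
$$\frac{1-p/n}{1-p/m}.$$

Second, the rule that AC wins when $\|\beta_{(2)}\|^2<\sigma^2$ fails once $c_2\ge1/2$, even at $\beta=0$. The rule is recovered as $c\to0$, when (4) is approximately $c_1(q\sigma^2+r\|\beta_{(2)}\|^2)$.

Third, when $c_2>0$ the AC loss diverges as $m$ decreases to
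$$p_1+p_2+2\sqrt{(1-q)p_1p_2}.$$
The CC loss is still bounded there. Adding incomplete rows while keeping $m$ fixed lowers $q$, and so brings this breakdown closer.

### 3.4 Summary

Table 1 collects the results. All rows assume Conditions 1–3.

**Table 1.** AC in proportional dimension.

| Pattern | Further assumptions | Conclusion |
|---|---|---|
| any | $\Lambda+\lambda\ge\epsilon$ | bias and loss given by (1) and (2) |
| any | $\Sigma_x=I$, $n_*\ge(4+\epsilon)p$ | positive definite; 4 is sharp |
| any | $\Sigma_x=I$, $Y$ observed, $p\le c_0n$ | relative inflation of order $\theta_j$ |
| monotone | $Y$ observed, $\Lambda\ge\epsilon$ | CC is feasible and at least as good on $\mathcal J$ |
| two blocks | $\Sigma_x=I$, $Y$ observed | breakdown at $c+2\sqrt{rc_1c_2}=1$ |

## 4. NUMERICAL ILLUSTRATION

Table 2 evaluates Proposition 3.6 with $p_1=p_2$ and $q=1/2$. The entries are values of the limiting formulas, not simulation results. AC breaks down at $p/m=0.586$, while CC remains usable up to $p/m=1$.

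**Table 2.** Inflation factor, and ratio of AC loss to CC loss for the first block.

| $p/m$ | $\to0$ | 0.10 | 0.30 | 0.50 | 0.55 | 0.58 |
|---|---|---|---|---|---|---|
| $\alpha$ | 1.00 | 1.03 | 1.11 | 1.29 | 1.41 | 1.57 |
| ratio, $\beta_{(2)}=0$ | 0.50 | 0.52 | 0.59 | 0.96 | 1.51 | 4.1 |
| ratio, $\lVert\beta_{(2)}\rVert^2=\sigma^2/2$ | 0.75 | 0.79 | 0.94 | 1.67 | 2.75 | 7.9 |

The first numerical column is the fixed-dimensional prediction, and it favors AC in both settings. Increasing the dimension alone reverses both rankings.

## 5. DISCUSSION

With a fixed number of predictors, choosing between AC and CC means comparing variances. With proportionally many predictors, the two methods can estimate different vectors and break down at different dimensions. Equations (1) and (2) describe these effects for general patterns and covariance matrices.

Several cases are not covered. We give no loss formula when $S_x+\lambda I$ is indefinite. For the centered matrix $S^c_x$ we prove only an upper bound on the smallest eigenvalue, so its positive definiteness must be checked in the sample. Condition 3 excludes elliptical laws with a nondegenerate radial factor, such as the multivariate $t$. Finally, we identify the limit of a single coefficient but not its fluctuations at scale $n^{-1/2}$.

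The theorem also suggests a repair. Weights for which $\sum_iK_i$ is proportional to $J$ would make the multipliers cancel, as they do for CC. Choosing such weights from the data remains open.

## APPENDIX A. The Deterministic Equation

In the appendices, $C$ and $C_k$ denote constants that do not depend on $n$, and $n$ is large. Write $\|\cdot\|_k$ for the $L^k$ norm, and $|U|$ for the largest Euclidean norm of a row of $U$. Monotonicity and concavity of matrix functions refer to the positive semidefinite order. We use Schur's theorem that $N\succeq0$ implies $\Sigma\circ N\succeq0$, and his inequalities
$$\|\Sigma\circ UV^T\|\le\|\Sigma\|\,|U|\,|V|,\qquad \|\Sigma\circ N\|\le\|\Sigma\|\,\|N\|.\tag{5}$$
Condition 1 gives $\|W_i\|\le C$ and $|W_i|\le Cn^{-1/2}$. Therefore
$$\|\Sigma\circ(W_iNW_i)\|\le C\|N\|/n.\tag{6}$$

**Lemma A.1.** The admissible set is convex and closed under increasing $P$. On it, $B(P)^{-1}$, $K_i(P)$ and $F(P)$ are increasing and concave, and $F(P)\preceq\Sigma$. Also
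$$K_i=(I+W_iB)^{-1}W_i,\qquad H_i=B-BK_iB,\tag{7}$$
and the derivative of $F$ at $P$ is the map $\mathcal L$ formed at $P$.

*Proof.* Write $\Sigma_x=\sum_as_as_a^T$ and $D_a=\operatorname{diag}(s_a)$. Then $B(P)=\sum_aD_aP^{-1}D_a$, so
$$y^TB(P)^{-1}y=\min\Big\{\sum_ax_a^TPx_a:\ \sum_aD_ax_a=y\Big\}.$$
Thus $B(P)^{-1}$ is increasing and concave, a fact due to Ando (1979). Matrix inversion is decreasing and convex, which gives the remaining order properties. The identities (7) are Woodbury's formula. Differentiation gives $\dot K_i=-K_i\dot BK_i$ and $\dot B=-\Sigma_x\circ(G\dot PG)$. ∎

Choose a constant $C_0\ge1$ so large that $B(C_0I)^{-1}+(W_i)_x\succeq I$ for all $i$. By (6), $F(C_0I)$ is bounded. Together with $F\preceq\Sigma$, this shows $|\Lambda|\le C$.

Call a symmetric matrix $M$ of order $p+1$ *$\epsilon$-feasible* if some admissible $P'$ satisfies $F_x(P')+M_x\succeq P'+\epsilon I$. Below, $M$ is always deterministic and of bounded norm, and $\epsilon>0$ is fixed.

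**Lemma A.2.** Let $M$ be $\epsilon$-feasible.

(a) The equation $P=F_x(P)+M_x$ has a largest admissible solution $P(M)$. It is increasing and concave in $M$.

(b) There is $\nu>0$, independent of $n$, such that $\nu I\preceq P(M)\preceq\Sigma_x+M_x$ and $\|H_i(P(M))\|\le1/\nu$.

(c) At $P(M)$ the series $\sum_k\mathcal L^k$ converges. For symmetric $\tilde Q$, the matrix $F(P(M+s\tilde Q))+M+s\tilde Q$ has derivative $\sum_{k\ge0}\mathcal L^k(\tilde Q)$ at $s=0$.

*Proof.* Call an admissible $P''$ a subsolution if $P''\preceq F_x(P'')+M_x$. The iterates of $P\mapsto F_x(P)+M_x$ from $\Sigma_x+M_x$ decrease and dominate every subsolution. Their limit is therefore a solution that dominates every subsolution. The set of pairs $(P'',M)$ with $P''$ a subsolution is convex and closed under increasing $M$. This proves (a).

For a small constant $\nu$, concavity shows that $(1-\nu)P'+\nu C_0I$ is a subsolution. This matrix dominates $\nu I$ and has $B^{-1}+(W_i)_x\succeq\nu I$. Monotonicity gives (b).

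Put $E=P(M)-P'\succeq\epsilon I$. By concavity,
$$\mathcal L(E)_x\preceq F_x(P(M))-F_x(P')\preceq E-\epsilon I\preceq(1-\epsilon/\|E\|)E .$$
Since $\mathcal L$ preserves order, its spectral radius is less than one. The implicit function theorem gives a locally unique smooth branch of solutions. The function $s\mapsto P(M+s\tilde Q)$ is concave, hence continuous near zero, so it is this branch. Differentiating the equation gives (c). ∎

The next lemma supplies the only structure of the pattern that the main proof needs.

**Lemma A.3.** There is $\gamma\in(0,1/8]$, depending only on $\delta$, with the following property. If $K=W_i-W_iHW_i$ and $\|H\|\le C$, then $\max|K_{jk}|\le C/n$ and
$$K=UV^T+E,\qquad |U|,|V|\le Cn^{-7/16},\qquad \max|E_{jk}|\le Cn^{-1-2\gamma}.$$
Consequently $\|\Sigma\circ K\|\le Cn^{-1/2-2\gamma}$.

*Proof.* Let $f(N)=\inf\{|U||V|:N=UV^T\}$. Concatenating factors shows that $f$ is subadditive. Taking tensor products of rows shows that it is submultiplicative under $\circ$.

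The matrices $J$ and $(q_{jk})=(n_{jk}/n)$ are Gram matrices with diagonal at most one. Hence the matrix $(1-q_{jk})$ has $f\le2$. With $l=\lfloor(\log_2n)/8\rfloor$, expand
$$\frac1{q_{jk}}=\sum_{a<l}(1-q_{jk})^a+\frac{(1-q_{jk})^l}{q_{jk}}.$$
The sum defines a matrix with $f\le2^l\le n^{1/8}$. The remainder is at most $(1-\delta)^l/\delta\le Cn^{-2\gamma}$ for a suitable $\gamma$. Multiplying by $R_{ji}R_{ki}/n$ gives the decomposition for $W_i$.

Finally, $f(W_iHW_i)\le C/n$, so this term has entries $O(1/n)$ and can be absorbed in $UV^T$. The last claim follows from (5) and $\|\Sigma\circ E\|\le\|\Sigma\|_F\max|E_{jk}|$. ∎

## APPENDIX B. Adding One Row

Put $L=n^{\gamma/10}$ and $D=\operatorname{diag}(Z)$.

**Lemma B.1.** Let $W=W_i$. Let $P\succeq L^{-1}I$ be deterministic and admissible with $\|H_i(P)\|\le C$, and put $G=P^{-1}$ and $K=K_i(P)$. Let $\bar A$ be deterministic and symmetric with $\|\bar A\|\le Cn^{-1/2-2\gamma}$, and put $\Delta=DWD-\bar A$.

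There is an event $\Omega$ on which $P+\Delta_x\succ0$, with $\Pr(\Omega^c)=O(n^{-k})$ for every $k$. Define $T=\Delta(I+G\Delta)^{-1}$ on $\Omega$, and $T=0$ otherwise. Then for deterministic unit vectors $x,y$,
$$T=DKD-\bar A+\mathcal E,\qquad \|x^T\mathcal Ey\|_k\le C_kL^7n^{-1-2\gamma}.\tag{8}$$
With $T^\circ=T-\mathrm ET$, we also have
$$\|\mathrm ET-\Sigma\circ K+\bar A\|\le Cn^{-1-\gamma},\qquad \|x^TT^\circ y\|_k\le\frac{C_k}n,\qquad \big\|\,\|\Sigma\circ(GT^\circ G)\|\,\big\|_k\le C_kn^{-1/2-\gamma}.\tag{9}$$

On $\Omega$, the updated inverse $G^+=(P+\Delta_x)^{-1}$ satisfies
$$G^+=G-GTG,\qquad T=\Delta-\Delta G^+\Delta.\tag{10}$$

*Proof.* Let $B=B(P)$ and $\Xi=DGD-B$, so that $\mathrm E\Xi=0$. For deterministic $U_1,U_2$ and unit $x$,
$$\big\|\,\|U_1^T\Xi U_2\|_F\big\|_k\le C_k|U_1||U_2|\,L\sqrt n,\qquad \big\|\,\|U_1^TDx\|\,\big\|_k\le C_k|U_1|.\tag{11}$$
Indeed, for columns $u$ of $U_1$ and $u'$ of $U_2$, the number $u^T\Xi u'$ is the centered quadratic form in $Z$ with matrix $G\circ uu'^T$. The squared Frobenius norms of these matrices sum to at most $|U_1|^2|U_2|^2\|G\|_F^2$. Condition 3 and Minkowski's inequality give the first bound. The second follows from Condition 3 and $\|U_1^T\operatorname{diag}(x)\|_F\le|U_1|$.

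*Invertibility.* Take
$$\Omega=\{\max_jZ_j^2\le L,\ \|K\Xi K\|\le n^{-1/4}\},$$
where $Z_j$ here denotes a coordinate of $Z$. Since $|K|\le Cn^{-1/2}$, its probability is as claimed by (11) and Markov's inequality.

On $\Omega$ we have $\|\Xi\|\le CL^2$ and $\|(K\Xi)^2\|\le1/2$. Thus, for $0\le s\le1$,
$$(I+sK\Xi)^{-1}=(I-sK\Xi)\{I-s^2(K\Xi)^2\}^{-1}$$
exists and has norm at most $CL^2$. The matrix $B_s=B+s\Xi$ is positive semidefinite, and $I+WB_s=(I+WB)(I+sK\Xi)$ is nonsingular. Hence $I+B_s^{1/2}WB_s^{1/2}$, which is positive definite at $s=0$, remains so at $s=1$. Its eigenvalues at $s=1$ are those of $I+G^{1/2}AG^{1/2}$, where $A=DWD$. Therefore $P+A_x\succ0$.

*Adding $A$.* Put $T_0=A(I+GA)^{-1}$ and $\Theta=\Xi(I+K\Xi)^{-1}$, so that $\|\Theta\|\le CL^4$. Then
$$T_0=D(I+K\Xi)^{-1}KD=DKD-DK\Theta KD .$$
In this step and the next, orders of magnitude refer to every $L^k$ norm, restricted to $\Omega$.

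By Lemma A.3, $KDx=Ua+e$ with $a=V^TDx$ and $e=EDx$. By (11), the norms of $KDx$, $a$ and $e$ are $O(n^{-1/2})$, $O(n^{-7/16})$ and $O(n^{-1/2-2\gamma})$. Since $\|U\|\le Cn^{1/16}$, (11) also gives
$$\|U^T\Theta U\|=\|U^T\Xi U-U^T\Theta(K\Xi U)\|=O(L^5n^{-3/8}).$$
Decomposing $KDy$ in the same way, we obtain
$$x^TDK\Theta KDy=O(L^5n^{-5/4}+L^4n^{-1-2\gamma}).$$

*Subtracting $\bar A$.* The matrix $G'=(P+A_x)^{-1}=G-GT_0G$ has norm at most $CL^5$. Hence $\|G'\|\|\bar A\|\le1/2$ and $P+\Delta_x\succ0$. Composing the two updates gives
$$T=T_0-(I-T_0G)\,\bar A(I-G'\bar A)^{-1}(I-GT_0).$$
We have $\|T_0x\|\le CL^{5/2}\|KDx\|=O(L^{5/2}n^{-1/2})$. It follows that $x^T(T-T_0+\bar A)y=O(L^7n^{-1-2\gamma})$. The contribution of $\Omega^c$ is negligible by Hölder's inequality. This proves (8).

*Proof of (9).* The first bound follows from (8) and $\mathrm E(DKD)=\Sigma\circ K$. The second follows from (8), Condition 3 and $\|K\circ xy^T\|_F\le C/n$.

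For the third, split $T+\bar A$ into $DUV^TD$ and $DED+\mathcal E$. Apply (11) to each column of $G$, and use a higher moment to bound the maximum over columns. This shows that $|GDU|$ and $|GDV|$ are $O(L^2n^{-7/16})$ in $L^k$. By (5), the first part and its mean contribute $O(L^4n^{-7/8})$.

After centering, each entry of $G(DED+\mathcal E)G$ is $O(L^9n^{-1-2\gamma})$ in $L^k$. Its entrywise product with $\Sigma$ therefore has Frobenius norm $O(L^9n^{-1/2-2\gamma})$. Both contributions are $O(n^{-1/2-\gamma})$. ∎

## APPENDIX C. Adding All Rows

We use the matrix Freedman inequality (Tropp 2011). Suppose a symmetric $p\times p$ martingale $\mathcal M_t$ starts at zero, its increments have norm at most $\rho$, and its predictable quadratic variation has norm at most $v$. Then
$$\Pr(\max_t\|\mathcal M_t\|\ge x)\le2p\exp\{-x^2/(2v+2\rho x/3)\}.$$
Now suppose only that the norms of the increments have conditional $L^k$ norms at most $C_k\rho$ for every $k$. For fixed $a>0$, truncating the increments at $n^{a/2}\rho$ and recentering gives
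$$\Pr\{\max_{t\le n}\|\mathcal M_t\|\le n^a(\rho+\sqrt v)\}\to1.\tag{12}$$

Let $M$ be $\epsilon$-feasible, and let $P=P(M)$. Define
$$A_i=W_i\circ Z_iZ_i^T,\qquad \bar A_i=\Sigma\circ K_i(P),\qquad N_t=M+\sum_{i\le t}A_i+\sum_{i>t}\bar A_i .$$
Thus $N_0=F(P)+M$, $(N_0)_x=P$ and $N_n=S+M$. By Lemmas A.2 and A.3, each $\bar A_i$ satisfies the bound required in Lemma B.1. For $N_x\succ0$, let
$$\ell(N)=\min\{b^TNb:\ b_{p+1}=1\}.$$

**Lemma C.1.** With probability tending to one, $(N_t)_x\succeq(\epsilon/2)I$ and $\|B((N_t)_x)-B(P)\|\le n^{-\gamma/2}$ for all $t\le n$. Moreover, $\ell(N_n)-\ell(N_0)=o_P(1)$.

*Proof. Step 1: for fixed $\eta>0$, with probability tending to one, $(N_t)_x\succeq-2\eta I$ for all $t$.*

Start from $P_0=P+\eta I$. At step $t$, form $P_t^-=P_{t-1}+(A_t-\bar A_t)_x$. Raise its eigenvalues below $1/L$ to $1/L$, and call the result $P_t$. Put $\Pi_t=P_t-P_t^-\succeq0$ and $G_t=P_t^{-1}$.

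Stop when the event of Lemma B.1 fails, or when $B(P_t)\preceq B(P)$ fails. At each step that is performed, $P_{t-1}$ is admissible and $H_t(P_{t-1})\preceq H_t(P)$. Lemma B.1 thus applies conditionally on the past and yields a matrix $T_t$. Since $K_t(P_{t-1})\succeq K_t(P)$, (9) shows that the conditional mean of $T_t$ dominates $-Cn^{-1-\gamma}I$.

For $0<x\le1/L$ we have $1/x-L\ge L^2(1/L-x)$. Hence $(P_t^-)^{-1}-G_t\succeq L^2\Pi_t$. Let
$$\mathcal M_t=\sum_{i\le t}G_{i-1}T_i^\circ G_{i-1},$$
with conditional centering and with zero increments after stopping. The events of Lemma B.1 all hold with probability tending to one. When they do, summing (10) gives, up to and including the stopping time,
$$G_t+L^2\sum_{i\le t}\Pi_i\preceq G_0-\mathcal M_t+CL^2n^{-\gamma}I.\tag{13}$$

By (9) and (12), $\max_t\|\Sigma_x\circ\mathcal M_t\|\le n^{-3\gamma/4}$ with probability tending to one. Also $B(P)-B(P_0)$ dominates a fixed positive multiple of $I$. Multiplying (13) entrywise by $\Sigma_x$ then gives $B(P_t)\preceq B(P)$. So, with probability tending to one, the process is never stopped.

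It remains to bound $\sum_i\Pi_i$. Before stopping, $B(P_t)\preceq B(P)$ bounds the diagonal entries of $G_t$ by a constant. Hence $\operatorname{tr}G_t^2\le CLn$. Apply the middle bound in (9) to the columns of $G=G_{i-1}$. Conditionally on the past, for unit $x$,
$$\big\|\,\|GT_i^\circ G\|_F\big\|_k\le\frac{C_k\operatorname{tr}G^2}n\le C_kL,\qquad \mathrm E\|GT_i^\circ Gx\|^2\le\frac{CL^2\operatorname{tr}G^2}{n^2}\le\frac{CL^3}n .$$
By (12), $\max_t\|\mathcal M_t\|\le L^{7/4}$ with probability tending to one. Then (13) gives $\|\sum_i\Pi_i\|\le CL^{-1/4}$. Since
$$(N_t)_x+\eta I+\sum_{i\le t}\Pi_i=P_t\succ0,$$
Step 1 follows.

*Step 2: a positive margin.* The matrix $M^*=M-(3\epsilon/4)I$ is $(\epsilon/4)$-feasible. By monotonicity, its interpolating matrices satisfy $N_t\succeq N_t^*+(3\epsilon/4)I$. Step 1 for $M^*$, with $\eta=\epsilon/8$, gives $(N_t)_x\succeq(\epsilon/2)I$ for all $t$, with probability tending to one.

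Let $b_t$ be the minimizer defining $\ell(N_t)$. The last column of $N_t$ has a mean of bounded norm, because the entries of $W_i$ and $K_i$ are $O(1/n)$. Its centered part is a martingale with bounded second moment. Doob's inequality therefore gives $\max_t\|b_t\|=O_P(1)$.

*Step 3: convergence.* Now use no eigenvalue floor. Put $G_t=(N_t)_x^{-1}$ and $e_t=\|\Sigma_x\circ G_t-B(P)\|$. Stop when the event of Lemma B.1 fails, or when one of
$$(N_t)_x\succeq(\epsilon/2)I,\qquad \|b_t\|\le L,\qquad e_t\le n^{-\gamma/2}$$
fails. Define $T_t$ and $\mathcal M_t$ as before for this process.

The matrix $B(P)$ is bounded below. By Lemma A.2(b), before stopping $(N_t)_x$ is admissible and $\|H_i((N_t)_x)-H_i(P)\|\le Ce_t$. By (6) and (9), the conditional mean of $T_t$ has norm at most $C(e_{t-1}+n^{-\gamma})/n$. Hence
$$e_t\le\|\Sigma_x\circ\mathcal M_t\|+\frac Cn\sum_{i<t}(e_i+n^{-\gamma}).$$
By (9), (12) and Gronwall's inequality, $e_t\le Cn^{-3\gamma/4}$ up to and including the stopping time, with probability tending to one. Together with Step 2, this shows that the probability of stopping tends to zero.

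Completing the square and using (10) gives
$$\ell(N_t)-\ell(N_{t-1})=b_{t-1}^TT_tb_{t-1}.$$
For the stopped process, the conditional means of the right side sum to $O(L^2n^{-\gamma/2})$. By (9), the conditional variances sum to $O(L^4/n)$. Both tend to zero. ∎

## APPENDIX D. Proof of Theorem 3.1

*Bias.* Let $M$ be $\epsilon$-feasible, and let $u$ be bounded. Adding $su$ to $M_{xy}$ leaves $P(M)$ unchanged. For $N=N_0$ or $N_n$, it changes $\ell(N)$ by
$$-2su^TN_x^{-1}N_{xy}-s^2u^TN_x^{-1}u .$$
By Lemma C.1 with $s=0,\pm1$, each of the two coefficients differs by $o_P(1)$ between $N_0$ and $N_n$. In particular,
$$u^T\{(S_x+M_x)^{-1}-P(M)^{-1}\}u=o_P(1).\tag{14}$$
Under the hypothesis of (i), $M=\lambda I$ is $(\epsilon/2)$-feasible. The linear coefficient then gives $u^T(\hat\beta_\lambda-\bar\beta)=o_P(1)$.

*Loss.* Let $\tilde Q=(I,\beta)^TQ(I,\beta)$ and $\hat b=(-\hat\beta_\lambda^T,1)^T$. Then $\tilde Q_x=Q$, and the loss equals $\hat b^T\tilde Q\hat b$. For small fixed $s$, let $M_s=\lambda I+s\tilde Q$ and
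$$\hat\phi(s)=\ell(S+M_s),\qquad \phi(s)=\ell\{F(P(M_s))+M_s\}.$$
By Lemma C.1, $\hat\phi(s)-\phi(s)=o_P(1)$. By Lemmas A.1 and A.2, $\phi$ is concave and
$$\phi'(0)=\sum_{k\ge0}\bar b^T\mathcal L^k(\tilde Q)\bar b,$$
which is the deterministic expression in (2).

Completing the square gives, with probability tending to one,
$$|\hat\phi(s)-\hat\phi(0)-s\,\hat b^T\tilde Q\hat b|\le Cs^2\|\hat b\|^2 .$$
Concavity places $\phi'(0)$ between the difference quotients of $\phi$ at $s$ and $-s$. Therefore
$$|\phi'(0)-\hat b^T\tilde Q\hat b|\le C|s|\,\|\hat b\|^2+o_P(1).$$
Since $\|\hat b\|=O_P(1)$ and $s$ is arbitrarily small, (2) follows.

*Lower bound in (ii).* For fixed $h>0$, the matrix $-(\Lambda-h)I$ is $(h/2)$-feasible. Lemma C.1 gives $\lambda_{\min}(S_x)\ge\Lambda-h$ with probability tending to one.

*Upper bound in (ii).* Suppose that, along a subsequence, the event $\mathcal A=\{\lambda_{\min}(S_x)\ge\Lambda+\epsilon\}$ has probability at least $\epsilon$. Fix $h\in(0,1)$, and put
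$$z=\Lambda-h,\qquad P=P(-zI),\qquad P+E=P(-(z-h)I).$$
In this argument $C$ may depend on $\epsilon$ but not on $h$. The bounds hold for $n$ beyond a threshold that depends on $h$.

On $\mathcal A$, the inverse of $S_x-zI$ has norm at most $1/\epsilon$. It differs from the inverse of $S_x-(z-h)I$ by at most $h/\epsilon^2$. Apply (14) with top eigenvectors of $P^{-1}$ and of $P^{-1}-(P+E)^{-1}$. Since $P$ and $P+E$ are bounded above, this gives
$$\|P^{-1}\|\le C,\qquad \|E\|\le Ch .$$

We next show that $\max_i\|H_i(P)\|\le C$. Order the rows so that the maximum occurs at $i=n$. Put $\Delta=A_n-\bar A_n$, $D=\operatorname{diag}(Z_n)$ and
$$\Gamma=W_nH_n((N_{n-1})_x)W_n .$$
By (8), (10) and Lemma C.1,
$$\|D\Gamma D-\Delta(S_x-zI)^{-1}\Delta\|_F=o_P(1).$$
We have $\mathrm E\|A_n\|_F^2\le C$ and $\|\bar A_n\|_F\to0$. Intersecting with $\mathcal A$ shows that $\|D\Gamma D\|_F\le C$ with probability at least $\epsilon/3$.

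The matrix $\Gamma$ is independent of $D$, and its entries are $O(1/n)$ for fixed $h$. By Condition 3, each sum $\sum_k\Gamma_{jk}^2(D_{kk}^2-\Sigma_{kk})$ is $O(n^{-3/2})$ in $L^2$. Applying this in each index gives
$$\|D\Gamma D\|_F^2=\sum_{j,k}\Gamma_{jk}^2\Sigma_{jj}\Sigma_{kk}+o_P(1)\ge\delta^2\|\Gamma\|_F^2-o_P(1).$$
Lemma C.1 also gives $\|\Gamma-W_nH_n(P)W_n\|=o_P(1)$. Hence the deterministic matrix $K_n(P)$ has norm at most $C$. By (7), so does $H_n(P)$.

These bounds show that a ball around $P$, with radius independent of $h$ and $n$, is admissible. On that ball the maps $H_i$ have bounded second derivatives in operator norm. By (6), so does $\Psi(P')=F_x(P')-P'$. Since $\Psi(P)=zI$ and $\Psi(P+E)=(z-h)I$, Taylor's formula gives, for small $h$,
$$\Psi(P-2E)\succeq(z+2h-Ch^2)I=(\Lambda+h-Ch^2)I .$$
This contradicts the definition of $\Lambda$. ∎

## APPENDIX E. Proof of Proposition 3.2

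We have $S^c=S-\Gamma$, where
$$\Gamma=\sum_{i,i'}W_i\circ W_{i'}\circ Z_iZ_{i'}^T .$$
We claim that $\|\Gamma x\|=o_P(1)$ for every unit vector $x$ that is a function of $S$.

Multiply the rows by independent random signs. This preserves the law of the data and leaves $S$ unchanged. The terms with $i=i'$ form the matrix $(S_{jk}/n_{jk})$. Its norm is $O_P(n^{-1/2})$, because $\mathrm E\|S\|_F^2\le Cn$.

Let $\tilde Z$ be the $n\times(p+1)$ data matrix with missing entries set to zero. Averaging over the signs, the terms with $i\ne i'$, applied to $x$, have squared norm at most
$$2\sum_{i,j}\tilde Z_{ij}^2\sum_{i'}\Big(\sum_k\tilde Z_{i'k}\frac{R_{ki}x_k}{n_{jk}^2}\Big)^2\le\frac{C\|\tilde Z\|_F^2\|\tilde Z\|^2}{n^4}.$$
Here $\|\tilde Z\|_F^2=O_P(n^2)$, and $\|\tilde Z\|^2\le\|\tilde Z^T\tilde Z\|_F\le n\|S\|_F=O_P(n^{3/2})$. This proves the claim.

Taking $x$ to be a bottom eigenvector of $S_x$ gives the eigenvalue bound. Finally, $(S_x^c+\lambda I)(\hat\beta_\lambda^c-\hat\beta_\lambda)$ consists of the first $p$ entries of $-\Gamma\hat b$. Since $\|\hat b\|=O_P(1)$, the second assertion follows. ∎

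## APPENDIX F. Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* In this proof $W_i$ denotes its predictor block. Take $P=g^{-1}I$ with $gp/n_*\le1/2$. Then $B(P)=gI$. The entries of $T_i=gW_i$ lie in $[0,1/(2p)]$, so $\|T_i\|\le1/2$. Thus $P$ is admissible and $H_i=g(I+T_i)^{-1}$.

Fix $j$, and put
$$\pi_k=n_*/n_{jk}\le1,\qquad u_i=n_*W_ie_j\in[0,1]^p,\qquad v_i=T_iu_i,$$
where $e_j$ is the $j$th coordinate vector. Then $0\le v_{ik}\le\|u_i\|_1/(2p)\le1/2$. Hence
$$v_i^T(I+T_i)^{-1}v_i\le2\|v_i\|^2\le\sum_kv_{ik},$$
and so
$$u_i^T(I+T_i)^{-1}u_i=\|u_i\|^2-u_i^Tv_i+v_i^T(I+T_i)^{-1}v_i\le\|u_i\|^2+\sum_k(1-u_{ik})v_{ik}.$$
If $v_{ik}\ne0$, then both $j$ and $k$ are observed in row $i$, so $u_{ik}=\pi_k$. The last sum is therefore at most $\|u_i\|_1\sum_k(1-\pi_k)/(2p)$.

Now $\sum_i\|u_i\|^2=n_*\sum_k\pi_k$ and $\sum_i\|u_i\|_1=n_*p$. Summing over rows gives
$$\sum_iu_i^T(I+T_i)^{-1}u_i\le n_*\sum_k\{\pi_k+(1-\pi_k)/2\}\le n_*p .$$
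Thus the positive semidefinite matrix $\sum_iW_iH_iW_i$ has diagonal entries at most $gp/n_*$. By Schur's theorem,
$$F_x(g^{-1}I)\succeq\Sigma_x-\lambda_{\max}(\Sigma_x)\frac{gp}{n_*}I.\tag{15}$$
The choice $g=\{n_*/(p\lambda_{\max}(\Sigma_x))\}^{1/2}$ is allowed, because $n_*\ge4p$ and $\lambda_{\max}(\Sigma_x)\ge1$. It gives the stated bound.

For sharpness, take $y=a\rho^2$ in Proposition 2.1. Hoeffding's inequality gives $n_*/p\to1/a$ in probability. The smallest eigenvalue tends to $1-2\sqrt a+\rho a$. For each $a>1/4$, this is negative when $\rho$ is small. ∎

*Proof of Proposition 3.4.* Take $c_0\le\delta/8$. Proposition 3.3 then bounds $\Lambda$ away from zero. The iteration defining $P$ stays diagonal. By (15) with $g=2$, the matrix $I/2$ is a subsolution. Hence $\|H_i\|\le4$ and
$$I\succeq P\succeq F_x(I/2)\succeq(1-2p/n_*)I .$$
So $B=G=\operatorname{diag}(g_k)$ with $g_k=1+O(p/n)$.

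Let $\bar K=\sum_iK_i$. Then $\bar K_{jj}=1/g_j$ and $\bar\beta_j=\alpha_j\beta_j$, where $\alpha_j=g_j\bar K_{j,p+1}$. Put $u_{ik}=R_{ji}R_{ki}/n_{jk}$ and $w_{ik}=R_{ki}/n_k$ for $k\le p$. By (7),
$$\alpha_j-1=g_j\sum_iu_i^TH_i(u_i-w_i)=g_j\sum_iu_i^T(G-GK_iG)(u_i-w_i).$$
The term containing only $G$ is
$$g_j\sum_kg_k\Big(\frac1{n_{jk}}-\frac1{n_k}\Big)=\theta_j\{1+O(p/n)\}.$$
For the other term, $\|GK_iGu_i\|_\infty\le Cp/n^2$ and
$$\sum_i\|u_i-w_i\|_1=2\sum_k(1-n_{jk}/n_k)\le2n\theta_j .$$
Thus $\alpha_j-1=\theta_j\{1+O(p/n)\}$, with constants depending only on $\delta$. Decreasing $c_0$ completes the proof. ∎

## APPENDIX G. Proof of Proposition 3.5

The deterministic expressions in (2) and (3) depend on the law of $Z$ only through $\Sigma$. We may therefore take $Z$ normal. By Theorem 3.1(ii), $S_x\succeq(\epsilon/2)I$ with probability tending to one.

*Step 1: for unit vectors $u$ supported on $\mathcal J$,*
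$$\frac1{u^TS_x^{-1}u}\le\frac{1-p/m}{u^T\Sigma_x^{-1}u}+o_P(1).\tag{16}$$
The predictors in $\mathcal J$ share one pattern, so we may rotate them and assume that $u$ is the $p$th coordinate vector. Let $I_j$ be the set of rows in which $X_j$ is observed. Without changing the law of $S$, take $I_j$ to be a uniformly random subset of $I_{j-1}$ of size $n_j$.

Let $S_j$ be the leading $j\times j$ block of $S$. Let $x$ be the data column for $X_j$ on $I_j$, and let $\mathbf X$ be the data matrix for $X_1,\dots,X_{j-1}$ on $I_j$. Put
$$\tilde S=\frac{\mathbf X^T\mathbf X}{n_j},\qquad h_j'=\operatorname{tr}(S_{j-1}^{-1}\tilde S),\qquad h_j=\operatorname{tr}\Big\{S_j^{-1}\frac{(\mathbf X,x)^T(\mathbf X,x)}{n_j}\Big\},$$
with $h_1'=0$. Write $x=\mathbf Xa+\sqrt{\tau_j}\,e$. Here $a$ is the bounded vector of population regression coefficients, $\tau_j$ is the residual variance, and $e$ is standard normal and independent of the earlier columns.

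The Schur complement of $S_{j-1}$ in $S_j$ is
$$\hat\tau_j=n_j^{-1}x^T(I-\mathbf XS_{j-1}^{-1}\mathbf X^T/n_j)x .$$
Let $\mathcal B_j$ be the event that $S_{j-1}\succeq(\epsilon/2)I$ and the first $j-1$ columns of the full data matrix have operator norm at most $C\sqrt n$. All these events hold together with probability tending to one. On $\mathcal B_j$ the matrix in parentheses is bounded. Gaussian concentration and a union bound therefore give, simultaneously in $j$ and with probability tending to one,
$$\hat\tau_j\le a^T(\tilde S-\tilde SS_{j-1}^{-1}\tilde S)a+\tau_j(1-h_j'/n_j)+n^{-1/3}.$$

Since $(\tilde S-S_{j-1})S_{j-1}^{-1}(\tilde S-S_{j-1})\succeq0$, the first term is at most $a^T(S_{j-1}-\tilde S)a$. Given the row sets, this is a sum of $n$ independent quadratic forms with total mean zero, each with a matrix of Frobenius norm $O(1/n)$. So it too is at most $n^{-1/3}$ for all $j$, with probability tending to one. Thus
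$$\epsilon/2\le\hat\tau_j\le\tau_j(1-h_j'/n_j)+2n^{-1/3}.\tag{17}$$

Block inversion gives
$$h_j=h_j'+\frac{\|x-\mathbf X\hat a\|^2}{n_j\hat\tau_j},\qquad \hat a=S_{j-1}^{-1}\mathbf X^Tx/n_j .$$
No coefficient vector has a smaller residual sum of squares than least squares. By chi-squared concentration,
$$\|x-\mathbf X\hat a\|^2/n_j\ge\tau_j\{1-(j-1)/n_j\}-n^{-1/3}$$
for all $j$, with probability tending to one. Put $d_j=j-1-h_j'$ and $\xi_{j+1}=h_{j+1}'-h_j$. Combining the last bound with (17) yields
$$d_{j+1}\le d_j+\frac Cn\max(d_j,0)+Cn^{-1/3}-\xi_{j+1},\qquad d_1=0.\tag{18}$$

Consider the numbers $z_i^TS_{j-1}^{-1}z_i$, where $z_i$ contains the first $j-1$ predictors in row $i$. Then $\xi_j$ is their mean over $I_j$ minus their mean over $I_{j-1}$. On $\mathcal B_j$ they are at most $Cn$. Conditionally on the first $j-1$ columns and row sets, $\xi_j\mathbf 1_{\mathcal B_j}$ therefore has mean zero and variance at most $Cn^2(1/n_j-1/n_{j-1})$. These variances sum to $O(n)$.

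By Doob's inequality, the partial sums of the $\xi_j$ are uniformly $O_P(\sqrt n)$. Gronwall's inequality applied to (18) gives $\max(d_p,0)=O_P(n^{2/3})$. Substituting in (17) with $j=p$ proves (16). It also proves $\limsup p/m<1$.

*Step 2: the loss.* Given all predictor values, including the missing ones, $\hat\beta_{AC}$ is normal with covariance matrix
$$V=\sigma^2S_x^{-1}\Gamma S_x^{-1},\qquad \Gamma_{jk}=\frac{S_{jk}}{\max(n_j,n_k)}.$$
Let $D_l$ be the coordinate projection onto $\{l,\dots,p\}$, and set $1/n_0=0$. Then
$$\Gamma=\sum_{l=1}^p\Big(\frac1{n_l}-\frac1{n_{l-1}}\Big)D_lS_xD_l .$$
The coefficients are nonnegative and sum to $1/m$. When the $l$th is nonzero, the set $\mathcal I=\{l,\dots,p\}$ contains $\mathcal J$. Since $(S_x)_{\mathcal{II}}\succeq\{(S_x^{-1})_{\mathcal{II}}\}^{-1}$, every $u$ supported on $\mathcal J$ satisfies
$$u^TS_x^{-1}D_lS_xD_lS_x^{-1}u\ge u^TS_x^{-1}u .$$
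Hence $\operatorname{tr}(QV)\ge\sigma^2\operatorname{tr}(QS_x^{-1})/m$.

Inequality (16) holds for every sequence of such unit vectors, and $S_x^{-1}$ is bounded with probability tending to one. We may therefore average over the eigenvectors of $Q$, using bounded convergence. This gives
$$\operatorname{tr}(QV)\ge\frac{\sigma^2\operatorname{tr}(Q\Sigma_x^{-1})}{m-p}-o_P(1).$$
The conditional mean of the loss is at least $\operatorname{tr}(QV)$. Its conditional variance is at most $4\|Q\|\|V\|$ times that mean. Finally, $\|V\|\le C\|S_x\|_F/m$ with probability tending to one, so $\|V\|=o_P(1)$. Chebyshev's inequality and (3) complete the proof. ∎

## APPENDIX H. Proof of Proposition 3.6

We compute with the finite-$n$ values of $c_1,c_2,q$ and then pass to the limit. The iteration in Lemma A.2 preserves the form $P^{-1}=\operatorname{diag}(g_1I_{p_1},g_2I_{p_2})$. Put $b_k=c_kg_k$, and group $Y$ with the first block. The matrices $mW_i$ are then constant on blocks, with values
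$$\begin{pmatrix}q&1\\1&1\end{pmatrix}\ \text{ for complete rows},\qquad \begin{pmatrix}q&0\\0&0\end{pmatrix}\ \text{ for the others}.$$
Admissibility is equivalent to $d=1+qb_1+b_2(1-rb_1)>0$. By (7), $\sum_iK_i$ has block values
$$\bar K=\frac1d\begin{pmatrix}q-rb_2&1\\1&1-rb_1\end{pmatrix}+\frac r{1+qb_1}\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The equation $\bar K_{22}=1/g_2$ forces $rb_1<1$. Put $t=b_1/(1-rb_1)>0$ and $\alpha=1+rt$. Then $\bar K_{22}=1/(1+t+c_2g_2)$. So this equation is equivalent to $c_2<1$ and $g_2=(1+t)/(1-c_2)$. Substitution gives
$$\bar K=\frac1{1+t}\begin{pmatrix}\alpha(1-c_2\alpha)&\alpha(1-c_2)\\\alpha(1-c_2)&1-c_2\end{pmatrix},\qquad \bar K_{11}-\frac1{g_1}=\frac\alpha{1+t}\Big(1-c-rc_2t-\frac{c_1}t\Big).\tag{19}$$

*Threshold.* If $1-c<2\sqrt{rc_1c_2}$, the last expression has no positive root. Equation (1) with $\lambda=0$ then has no solution of this form, so $\Lambda\le0$ by Lemma A.2.

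If $1-c>2\sqrt{rc_1c_2}$, choose $t$ that makes the expression positive, and then increase $g_2$ slightly. This gives $\bar K_{kk}>1/g_k$ for both $k$. Make these choices at the limiting parameter values. By continuity they work for all large $n$, so $\liminf\Lambda>0$.

*Bias.* Since $1/g_1=c_1(r+1/t)$, the largest solution corresponds to the smaller root of $rc_2t^2-(1-c)t+c_1=0$. This is the stated $t$, and $\omega=c_1/t-rc_2t$. The multiplier of $\beta_{(1)}$ is $\bar K_{11}/\bar K_{11}=1$, and that of $\beta_{(2)}$ is $\bar K_{12}/\bar K_{22}=\alpha$.

*Loss.* Let $Q$ be the projection onto the first block. By Lemma A.2(c), $\sum_{k\ge1}\mathcal L^k(Q)$ is the derivative of $F(P(sQ))$ at $s=0$. For $M=sQ$, the last expression in (19) equals $-s$. Hence $\dot t=-t(1+t)/(\alpha\omega)$, and
$$\dot{\bar K}_{11}=\frac{c_1(1+t)}{t\alpha\omega}-1=v,\qquad \dot{\bar K}_{22}=\frac{(1-c_2)t}{(1+t)\alpha\omega},\qquad \dot{\bar K}_{12}=q\,\dot{\bar K}_{22}.$$
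The two block components of $\bar b^TZ$ are $Y-X_{(1)}^T\beta_{(1)}$ and $-\alpha X_{(2)}^T\beta_{(2)}$. The series in (2) therefore equals
$$\sigma^2\dot{\bar K}_{11}+\|\beta_{(2)}\|^2\,(1,-\alpha)\,\dot{\bar K}\,(1,-\alpha)^T,$$
which is (4). Monotonicity gives $\dot{\bar K}\succeq0$, so the second coefficient is nonnegative.

Finally, the root equation can be written $c_1(1+t)=t(1-c_2\alpha)$. It yields
$$v=\frac{c_1+rt(2c_2-1/\alpha)}{\omega}.$$
Since $\alpha>1$ and $\omega\le1-c$, we have $v>c_1/(1-c)$ whenever $c_2\ge1/2$. ∎
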